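# Neural Networks as Finite-State Machines at a Universal Rate: 2.45 ReLU Neurons per Input Bit Suffice for Every Automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the cost per symbol of simulating a deterministic finite automaton (DFA) by a feedforward ReLU network need not grow with the number of states. For every DFA over $k$ symbols, strings of length $T$ are classified exactly with $(\rho+o(1))\,T\lceil\log_2k\rceil$ neurons, where $\rho=2.4404\ldots$ is the same for all automata. The networks can also have depth $(1+o(1))\log T/\log\log T$ and weights of $o(\log T)$ bits. For an $n$-state DFA, Dhayalkar's construction spends $nk$ neurons per symbol, and the best published bound we know of for binary input is $O(\sqrt n)$. Our bound is optimal up to an absolute factor: the worst-case size is $\Theta(T\log k)$ whenever $n\ge 2k+2$ and $T\ge n^n$. We also give improved bounds for shorter inputs. The main tool is a network that answers many queries to an arbitrary table at an amortized cost of about $\rho$ neurons per address bit.

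## 1 Introduction

A finite automaton performs one table lookup per symbol, however large its table is. A feedforward network has no addressable memory, so the usual simulations rebuild the table at every input position. The main theorem of Dhayalkar [1] is of this kind: it simulates an $n$-state, $k$-symbol DFA on strings of length $T$ by stacking $T$ modules of $nk$ neurons. Smaller modules are known [2, 3], as are shallower arrangements [4, 5]. In all of them, the coefficient of $T$ tends to infinity with $n$.

This paper removes that dependence. We cut the input into blocks and let many blocks share one copy of a table. The table and the queries are written into the digits of a single number. A network of simple folds then visits the nonzero digits in order and sends each answer to the block that requested it.

The contributions are:

- **A universal rate.** Every DFA is simulated with $\rho+o(1)<2.45$ neurons per input bit, with an explicit error term (Theorem 1).
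- **Small depth and precision.** The same rate is achieved with sublogarithmic depth and sublogarithmic bit length (Corollary 1.1).
- **Shorter inputs.** The $O(T\sqrt n)$ bound for binary automata is improved at every length (Theorem 2).
- **Optimality.** With a known lower-bound argument, the worst-case size on long inputs is determined up to an absolute factor (Theorem 3 and Corollary 3.1).

Table 1 compares the bounds for a binary alphabet.

| Construction | Neurons | Range |
|---|---|---|
| Dhayalkar [1] | $O(nT)$ | all $T$ |
| Parallel composition [4] | $\mathrm{poly}(n)\,T$ | all $T$ |
| Horne–Hush [2], Indyk [3], unrolled | $O(\sqrt n\,T)$ | all $T$ |
| Theorem 2(i) | $O((n\log n)^{1/3}\,T)$ | all $T$ |
| **Theorem 1** | $O(T)$, absolute constant | $T\ge n^n$ |
| **Theorem 1** | $(2.4404\ldots+o(1))\,T$ | $\log T/(n\log n)\to\infty$ |
| Lower bound (Theorem 3) | at least $T/4-2$ | one 6-state DFA |

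*Table 1: Size of exact feedforward simulations of binary DFAs.*

## 2 Related Work

**Neural Simulation of Automata:** Alon, Dewdney and Ott [6] studied the size of recurrent threshold networks for DFAs. Horne and Hush [2] and Indyk [3] implemented one transition of a binary DFA with $O(\sqrt n)$ threshold units. Two ReLUs replace a threshold unit on Boolean inputs, so unrolling gives $O(T\sqrt n)$ neurons. Lower bounds for recurrent networks do not apply to our setting, because a feedforward network may share work between time steps. The unrolled approach of [1] has since been extended to alternating automata, with width $n$ at each step [7].

**Circuits for Regular Languages:** Ladner and Fischer [4] obtained linear size and logarithmic depth for every fixed finite-state machine. Liu et al. [5] obtained logarithmic-depth transformers. Reducing depth by a factor of $\log\log T$ with large fan-in is classical [8], and we use this technique in Corollary 1.1. Göller and Manuel [9] recently classified regular languages by the growth rate of their unbounded fan-in circuit size. The constants in these size bounds depend on the automaton.

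**Batched Table Lookup:** Sharing work between evaluations of one function goes back to Uhlig [10] and Paul [11]. Holmgren and Rothblum [12] answer $t$ queries to a table of $2^L$ bits with $O(2^L+tL^3)$ Boolean gates. A rate independent of $n$ requires, in our approach, a cost of $O(L)$ per query. Lemma 2 achieves this for ReLU networks with a small explicit constant. Theorem 2(ii) instead adapts the standard lookup method based on sorting networks [13].

**Computing with Digits:** We borrow several further ideas: tabulating short blocks [14], storing a tape in one activation [15], ReLU bit extraction [16], sorting by arithmetic on long integers [17], and Fibonacci search [18].

**Lower Bounds:** Gröger and Turán [19] proved a linear lower bound for inner product in linear decision trees. Vardi et al. [20] proved one for ReLU networks. Theorem 3 applies the argument of [19] to a regular language, and we claim no novelty for that argument.

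**Summary:** Linear size for each fixed automaton and a linear lower bound were known. To our knowledge, no upper bound had a coefficient independent of the number of states. That bound, and the lookup network behind its constant, are the main contributions here.

## 3 Theoretical Framework

### 3.1 Preliminaries: Automata and ReLU Networks

Let $\mathcal A=(Q,\Sigma,\delta,q_0,F)$ be a DFA with $Q=\{0,\dots,n-1\}$, $|\Sigma|=k$ and $n,k\ge2$. Put $\phi(x)=1$ if $\mathcal A$ accepts $x$, and $\phi(x)=0$ otherwise. As in [1], a string $x\in\Sigma^T$ is given as $T$ one-hot vectors, forming a point of $\mathbb R^{Tk}$.

Logarithms have base 2. We write
$$
\ell=\lceil\log k\rceil,\quad \beta=\lceil\log n\rceil,\quad \gamma=\frac{1+\sqrt5}{2},\quad \kappa=\frac1{\log\gamma},\quad \rho=1+\kappa=2.4404\ldots
$$

Let $\sigma(y)=\max(y,0)$. A *network* is a finite list of neurons. Each neuron applies $\sigma$ to an affine function of the inputs and of earlier neurons. Outputs are affine functions of the inputs and neurons. The *size* is the number of neurons, and the *depth* is the largest number of neurons on a directed path. A network *simulates $\mathcal A$ at length $T$* if it outputs $\phi(x)$ for every $x\in\Sigma^T$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

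We use five standard gadgets. Here $[\cdot]$ denotes an indicator.

- **Gating.** If $a\in\{0,1\}$ and $0\le y\le H$, then $ay=\sigma(y-H(1-a))$. This takes one neuron.
- **Testing.** If $\eta>0$ and $y-\theta\in\eta\mathbb Z$, then $[y\ge\theta]=(\sigma(y-\theta+\eta)-\sigma(y-\theta))/\eta$. This takes two neurons.
- **Conjunction.** The product of bits $a_1,\dots,a_r$ is $\sigma(\sum_i a_i-r+1)$.
- **Extraction.** Suppose $y\in[0,2^c)$ is a multiple of a known negative power of two. For $j=c-1,\dots,0$, test whether $y\ge2^j$ and subtract $2^j$ times the result. This gives the $c$ bits of $\lfloor y\rfloor$ and the fractional part of $y$ with $2c$ neurons.
- **Selection.** Given an integer $i\in\{0,\dots,r-1\}$, tests give all the indicators $[i=j]$. Gating then selects $y_i$ from bounded nonnegative values $y_0,\dots,y_{r-1}$. This takes $O(r)$ neurons.

### 3.2 Theorem 1: Simulation at a Universal Rate

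*There is an absolute constant $C$ such that every DFA with $n$ states and $k$ symbols is simulated at every length $T\ge4k^2$ by a network of size at most*
$$
\left(\rho+C\,\frac{n\log n+\log\log T}{\log T}\right)T\lceil\log k\rceil .
$$
(See Appendix A.1 for the proof.)

The number of states appears only in a lower-order term. The leading term therefore holds for every regular language, including one specified by a nondeterministic or alternating automaton.

The network has two stages. The first looks up the map $Q\to Q$ induced by each block of $\Theta(\log T)$ input bits. The second applies these maps in order. Work that depends on $n$ is done only once per block. The difficulty lies in making the lookups cheap, which is the purpose of the next two lemmas.

### 3.3 Lemma 1: Normalization by Fibonacci Folding

*Fix $B\ge2$ and an integer $t\ge1$. Say that $z$ has order $e$ if $B^{-e-1}\le z\le\frac12B^{-e}$. There is a network with at most $\kappa\log t+2$ neurons that maps every $z$ of order $e\in\{0,\dots,t\}$ to $B^ez$.* (See Appendix A.2 for the proof.)

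The network deletes an unknown number of leading zeros and preserves all later digits. Each step is a one-neuron fold $y\mapsto\min(B^gy,1-y)$. If there is room to shift by $g$ digits, the fold does so. Otherwise it reflects the number, and the next fold undoes the reflection. Success costs one neuron and failure costs two, which is the source of the golden ratio.

### 3.4 Lemma 2: Batched Table Lookup

*Let $L,b,t\ge1$ and let $\tau:\{0,1\}^L\to\{0,1\}^b$ be arbitrary. There is a network that maps any $t$ addresses $w_1,\dots,w_t$ to $\tau(w_1),\dots,\tau(w_t)$ and has size at most*
$$
tL+(t+2^L+1)(\kappa\log t+3b+8)+2bt .
$$
*For $t=L2^L$, this is at most $t\,\big(\rho L+O(b+\log 2L)\big)$.* (See Appendix A.3 for the proof.)

The addresses may repeat. Writing a query into a shared register costs $L$ neurons, and finding it there costs about $\kappa L$. The table is stored in the same register and is read once per batch.

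### 3.5 Corollary 1.1: Sublogarithmic Depth and Precision

*Fix a DFA over $k$ symbols. As $T\to\infty$, it is simulated by networks that simultaneously have:*

1. *size at most $(\rho+o(1))\,T\lceil\log k\rceil$;*
2. *depth at most $(1+o(1))\log T/\log\log T$;*
3. *weights, biases and activations on $\Sigma^T$ that are dyadic rationals of $o(\log T)$ bits.*

(See Appendix A.4 for the proof.)

The universal rate thus needs fewer bits per number than it takes to name a position in the input.

### 3.6 Theorem 2: Simulation on Shorter Inputs

*Every DFA with $n$ states and $k$ symbols is simulated at length $T$ by:*

*(i) a network of size $O\big(T(nk\log n)^{1/3}\big)$, for every $T\ge1$;*

*(ii) a network of size $O\big(T\log k\,(1+\sqrt{n\log n/\log T}\,)\big)$, for every $T\ge4k^2$.*

(See Appendix A.5 for the proof.)

Part (i) is a direct application of bit extraction in the style of [16]. Part (ii) shares tables between blocks. When $T<n^n$, it replaces the overhead $n\log n/\log T$ of Theorem 1 by its square root.

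### 3.7 Theorem 3: A Linear Lower Bound

*For each $k\ge2$ there is a DFA with $k$ symbols and at most $2k+2$ states such that every network simulating it at length $T$ has size at least $\frac12\lfloor T/2\rfloor\lfloor\log k\rfloor-1$.* (See Appendix A.6 for the proof, which follows [19].)

The bound allows arbitrary depth and arbitrary real weights.

### 3.8 Corollary 3.1: Optimal Size on Long Inputs

*Let $N(n,k,T)$ be the smallest size that suffices to simulate each DFA with at most $n$ states and $k$ symbols at length $T$. Suppose $n\ge2k+2$. Then*
$$
N(n,k,T)=\Theta(T\log k)\qquad\text{for all }T\ge n^n,
$$
*with absolute constants. Moreover,*
$$
\tfrac14\lfloor\log k\rfloor\le\liminf_{T\to\infty}\frac{N(n,k,T)}T\le\limsup_{T\to\infty}\frac{N(n,k,T)}T\le\rho\lceil\log k\rceil .
$$
(See Appendix A.7 for the proof.)

For example, on sufficiently long inputs, no binary DFA needs ten times as many neurons as one particular six-state DFA.

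## 4 Worked Example

We report no experiments. Table 2 traces Lemma 1 by hand for $B=10$ and $t=4$. The same four neurons, with shifts $2,1,1,0$, normalize all five inputs.

| Input | $g=2$ | $g=1$ | $g=1$ | $g=0$ |
|---|---|---|---|---|
| 0.3 | 0.7 | 0.3 | 0.7 | 0.3 |
| 0.03 | 0.97 | 0.03 | 0.3 | 0.3 |
| 0.003 | 0.3 | 0.7 | 0.3 | 0.3 |
| 0.0003 | 0.03 | 0.3 | 0.7 | 0.3 |
| 0.00003 | 0.003 | 0.03 | 0.3 | 0.3 |

*Table 2: Successive values under the folds $y\mapsto\min(10^gy,1-y)$.*

## 5 Conclusion

Every regular language is recognized exactly, on long inputs, by feedforward ReLU networks with fewer than 2.45 neurons per input bit. For each fixed automaton, this replaces the size $O(nkT)$ and depth $O(T)$ of [1] by size $(\rho+o(1))T\lceil\log k\rceil$ and depth $(1+o(1))\log T/\log\log T$. In the worst case, only an absolute factor in size remains to be gained.

## 6 Limitations

The best universal constant is not determined. For binary input it lies between $1/4$ and $\rho$. Our bounds become independent of $n$ only when $T\ge n^{\Omega(n)}$, and we do not claim that Theorem 2 is optimal below that range. We prove no lower bound on depth.

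The networks use skip connections, unbounded fan-in and non-Boolean activations, so the proofs do not transfer to threshold circuits. The results concern representation and say nothing about training.

## A Appendix

### A.1 Proof of Theorem 1: Simulation at a Universal Rate

We use Lemma 2, which is proved independently in A.2 and A.3.

**Blocks.** Choose a block length $\lambda\ge1$ and put $L=\lambda\ell$. Split the input into a prefix of fewer than $\lambda$ symbols, followed by $J=\lfloor T/\lambda\rfloor$ blocks of $\lambda$ symbols. Then $JL\le T\ell$.

Use one conjunction for each possible prefix, at most $2^L$ in all. The state reached after the prefix is an affine function of these neurons.

Give the symbols distinct $\ell$-bit codes. Each code bit is a linear function of the one-hot input, so the $L$-bit code of a block costs no neurons.

**Lookups.** Put $b=n\beta$. Let $\tau$ send the code of a block to the list of the $n$ states reached by reading that block from states $0,\dots,n-1$. Each state is written in $\beta$ bits. Set $\tau=0$ on unused codes.

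Apply Lemma 2 to batches of $t=L2^L$ blocks, padding the last batch with constant addresses. There are at most $J+t$ queries. This stage therefore has size at most
$$
(J+t)\big(\rho L+O(b+\log 2L)\big). \tag{1}
$$

**State propagation.** Each entry of a list is an affine function of its bits. For each block in order, use the current state to select an entry of that block's list. By induction, the selected entry is the state of $\mathcal A$ after the block. A final selection from the constants $[q\in F]$ gives $\phi(x)$. This stage has size $O((J+1)n)$.

**Size.** Take $\lambda=\lfloor\log T/(2\ell)\rfloor$. Since $T\ge4k^2\ge4^\ell$, we have $\lambda\ge1$ and
$$
\tfrac14\log T\le L\le\tfrac12\log T,\qquad t\le\sqrt T\log T,\qquad J\le\frac{4T\ell}{\log T}.
$$
The total size is at most
$$
\rho T\ell+O\!\left(\frac{T\ell}{\log T}(b+\log\log T)\right)+O\big(b\sqrt T\log^2T\big).
$$
The last term is $O(bT/\log T)$, and $b=O(n\log n)$. This gives the stated bound. ∎

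### A.2 Proof of Lemma 1: Normalization by Fibonacci Folding

**One fold.** For an integer $g\ge0$, define
$$
\Phi_g(y)=\min(B^gy,\,1-y)=1-y-\sigma(1-y-B^gy).
$$
This uses one neuron. Let $z$ have order $e\ge0$, so that $z\le\frac12$.

- (a) If $e\ge g$, then $B^gz\le\frac12\le1-z$. Hence $\Phi_g(z)=B^gz$, which has order $e-g$.
- (b) If $e<g$, then $B^gz\ge B^{g-e-1}\ge1$. Hence $\Phi_g(z)=1-z$.
- (c) For every $g\ge0$, we have $B^g(1-z)\ge\frac12\ge z$. Hence $\Phi_g(1-z)=z$.

**Composition.** Let $G_0=0$, $G_1=1$ and $G_{m+1}=G_m+G_{m-1}$. Let $\Psi_0$ be the identity, and put $\Psi_m=\Psi_{m-1}\circ\Phi_{G_{m-1}}$. The map $\Psi_m$ uses $m$ neurons.

We claim that $\Psi_m(z)=B^ez$ whenever $z$ has order $e$ with $0\le e<G_{m+1}$.

For $m\in\{0,1\}$ we have $e=0$, and the claim holds by the definition and (a). Let $m\ge2$ and $g=G_{m-1}$.

If $e\ge g$, then (a) gives $\Psi_m(z)=\Psi_{m-1}(B^gz)$. The argument has order $e-g<G_m$, so induction gives $B^ez$.

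If $e<g$, then (b) and (c) give
$$
\Psi_m(z)=\Psi_{m-2}\big(\Phi_{G_{m-2}}(1-z)\big)=\Psi_{m-2}(z).
$$
Since $e<G_{m-1}$, induction again gives $B^ez$.

**Size.** Take the least $m$ with $G_{m+1}>t$. Then $m\ge2$ and $t\ge G_m\ge\gamma^{m-2}$, so $m\le\kappa\log t+2$. ∎

### A.3 Proof of Lemma 2: Batched Table Lookup

Identify bit strings with integers. Put
$$
K=2^L,\qquad W=t+1,\qquad B=2^{b+3},\qquad \eta=B^{-(K+1)W},
$$
and extend the table by $\tau(K)=0$.

**The tape.** Consider a tape with cells numbered $1,\dots,(K+1)W$. For $0\le v\le K$ and $0\le i\le t$, write $(v,i)$ for cell $vW+i+1$, and call $v$ its row. Initially:

- each *header* cell $(v,0)$ holds $2+4\tau(v)$;
- each *query* cell $(w_i,i)$, for $1\le i\le t$, holds $1$;
- every other cell holds $0$.

Query cells are distinct even when addresses coincide, because their second coordinates differ.

List the initially nonzero cells as $c_1<\dots<c_R$, where $R=t+K+1$, and put $c_0=0$. Then $c_1=1$ and $c_R=KW+1$. Headers are $W$ cells apart, so $1\le c_j-c_{j-1}\le W$ for all $j$.

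Round $j$ erases cell $c_j$. If that cell is the query $(w_i,i)$, the round also writes $\tau(w_i)$ into the empty cell $(K,i)$. Let $d_p^{(j)}$ be the content of cell $p$ after $j$ rounds.

All contents are at most $B/2-1$. All writing takes place beyond $c_R$, so $c_j$ is the first nonzero cell when round $j$ begins.

**The invariant.** The network maintains
$$
z_j=\sum_{p>c_j}d^{(j)}_pB^{-(p-c_j)}. \tag{2}
$$
For $j\ge1$, with $v$ the row of $c_j$, it also maintains
$$
u_j=B^{-(K-v)W},\qquad D_j=\tau(v)\,u_j. \tag{3}
$$
The initial values are $u_0=\eta$ and $D_0=0$. Both $u_j$ and $D_j$ lie in $[0,1]$, since $\tau(v)<B$ and $\tau(K)=0$.

**Initialization.** We need
$$
z_0=\sum_{v=0}^K(2+4\tau(v))B^{-vW-1}+\sum_{i=1}^tB^{-i-1}B^{-w_iW}.
$$
The first sum is a constant. For the second, write $w_i=\sum_{r<L}2^rw_{i,r}$. Start from $y=1$ and, for $r=0,\dots,L-1$, perform
$$
y\leftarrow y-\big(1-B^{-2^rW}\big)\,w_{i,r}\,y .
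$$
The value stays in $[0,1]$ and ends at $B^{-w_iW}$. Each update uses one gate. Hence $z_0$ costs $tL$ neurons.

**One round.** Put $e=c_j-c_{j-1}-1\in\{0,\dots,t\}$. The first nonzero base-$B$ digit of $z_{j-1}$ is in position $e+1$ and is at most $B/2-1$. The later digits contribute less than $B^{-e-1}$. Thus $z_{j-1}$ has order $e$.

Apply Lemma 1 and multiply by $B$ to obtain
$$
y=d+\sum_{p>c_j}d_p^{(j-1)}B^{-(p-c_j)},\qquad d=d^{(j-1)}_{c_j}.
$$
This number is a multiple of $\eta$, lies in $[0,2^{b+2})$, and has integer part $d$. Extract the bits of $d=\sum_{r=0}^{b+1}2^ra_r$, and set
$$
\begin{aligned}
u_j&=u_{j-1}+(B^W-1)\,a_1u_{j-1},\\
D_j&=a_0D_{j-1}+\sum_{r=2}^{b+1}2^{r-2}a_ru_j,\\
z_j&=y-d+a_0D_{j-1}.
\end{aligned}
$$

Suppose $c_j$ is the header of row $v$. Then $a_0=0$, $a_1=1$, and the remaining bits encode $\tau(v)$. Either $j=1$ and $v=0$, or $c_{j-1}$ lies in row $v-1$. In both cases $u_{j-1}=B^{-(K-v+1)W}$. The first two updates therefore give (3). The third erases the header and gives (2).

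Suppose $c_j$ is a query $(v,i)$. Then $v=w_i$, $a_0=1$, and all other bits vanish. The cell $c_{j-1}$ lies in the same row, because that row's header precedes the query. The values $u$ and $D$ are unchanged, so (3) holds. The last update erases the query and adds $\tau(w_i)B^{-(K-v)W}$. Cell $(K,i)$ is exactly $(K-v)W$ places after $c_j$, so (2) holds.

A round uses at most $\kappa\log t+2$ neurons for normalization, $2(b+2)$ for extraction and $b+2$ for gating. The total is at most $\kappa\log t+3b+8$.

**Output.** After round $R$, equation (2) reads
$$
z_R=\sum_{i=1}^t\tau(w_i)B^{-i}.
$$
Multiply by $B$, extract the $b$ bits of the integer part, and keep the fractional part. Doing this $t$ times produces all the answers in order with $2bt$ neurons. Adding the three stages gives the first bound.

For $t=L2^L$, we have $K+1\le2t/L$ and $\log t=L+\log L$. The size per query is then at most
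$$
L+\Big(1+\frac2L\Big)(\kappa L+\kappa\log L+3b+8)+2b=\rho L+O(b+\log 2L).\qquad∎
$$

### A.4 Proof of Corollary 1.1: Sublogarithmic Depth and Precision

In this proof constants may depend on $\mathcal A$, and $T$ is large.

**Lookups.** Use the blocks and lookups of A.1 with $\lambda=\lfloor\log\log T/(4\ell)\rfloor$. Then $L\to\infty$, $K=2^L\le(\log T)^{1/4}$, $t=LK$ and $J=o(T)$. By (1), the lookups have size at most $(\rho+o(1))T\ell$.

The batches run in parallel. The depth of a batch is at most its size, which is $O(L^2K)=o(\log T/\log\log T)$.

**Composition.** Let $\mu=n^n$ be the number of maps $Q\to Q$. With $\mu$ conjunctions of bits and their complements, convert each block's list into a one-hot encoding of its map. The prefix map is encoded in the same way from its at most $2^L$ conjunctions. It remains to compose these $J+1$ maps in order.

Any $r$ consecutive maps can be merged in one layer of $\mu^r$ neurons. Take one conjunction for each $r$-tuple of maps, and add the conjunctions whose tuples have the same composition. A map left alone in a round costs nothing.

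First perform $s=\lceil\log T/(\log\log T)^2\rceil$ rounds of pairwise merging. There are at most $J$ merges, so this costs $O(J)$ neurons. It leaves $J'=\lceil(J+1)/2^s\rceil=O(J/2^s)$ maps.

Next merge in groups of $a=\lfloor s/\log\mu\rfloor$, allowing a smaller last group in each round. There are at most $J'$ merges, each costing at most $\mu^a\le2^s$ neurons. This again costs $O(J)=o(T)$ neurons.

Since $\log a=(1-o(1))\log\log T$, the two phases together have depth at most
$$
s+\left\lceil\frac{\log T}{\log a}\right\rceil=(1+o(1))\frac{\log T}{\log\log T}.
$$
The output $\phi(x)$ is the sum of the final coordinates belonging to maps that send $q_0$ into $F$.

**Precision.** Say that a number has $P$ bits if it is a multiple of $2^{-P}$ of absolute value at most $2^P$.

One batch of A.3 is a sequence of $S=O(tL)$ instructions. Each applies $\sigma$ or forms an affine combination of $O(S)$ earlier quantities. The coefficients and constants have $P=O(Kt)$ bits. An instruction therefore increases the bit length of values by $O(P+\log S)$. The same holds for weights when affine combinations are substituted into one another.

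All weights, biases and activations of a batch thus have
$$
O\big(S(P+\log S)\big)=O(L^3K^3)=o(\log T)
$$
bits. The conjunctions that read a batch's outputs obey the same bound. The merging layers use weights in $\{0,1\}$ and integer biases of magnitude at most $a$. ∎

### A.5 Proof of Theorem 2: Simulation on Shorter Inputs

**Part (i).** Encode states with $\beta$ bits and symbols with $\ell$ bits. Then $\delta$ is a table with $p=\beta+\ell$ address bits and $P=2^p\le4nk$ entries, each of $\beta$ bits. Unused entries are zero.

Put $a=\lfloor(p+\log\beta)/3\rfloor$. Since $2\log\beta\le\beta+1\le p$, we have $2a\le p$. Split an address into integers $(i,j,h)$ of $a$, $a$ and $p-2a$ bits. With $R=2^a$ and $S=P/R^2$,
$$
R\le(P\beta)^{1/3},\qquad S\beta\le4(P\beta)^{1/3}.
$$

Let $C_{ij}$ be the $S\beta$-bit integer that lists the entries at $(i,j,0),\dots,(i,j,S-1)$. One lookup proceeds as follows.

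1. Compute the indicators $[i=i']$ with $O(R)$ neurons. Each value $C_{ij'}=\sum_{i'}[i=i']\,C_{i'j'}$ is affine in them.
2. Use $j$ to select $C_{ij}$, with $O(R)$ neurons.
3. Extract its $S\beta$ bits, select entry $h$, and extract the bits of that entry, with $O(S\beta)$ neurons.

The cost is $O((nk\log n)^{1/3})$. Use $T$ such lookups for the transitions and one more for acceptance.

**Part (ii): lookups with long entries.** We use the theorem of [13]: for every $m\ge2$, a fixed sequence of $O(m\log m)$ compare-and-swap operations sorts every list of $m$ keys.

Let $K=2^L$, and let $\tau$ be a table of $K$ nonnegative numbers of any length. We show that $K$ queries $w_1,\dots,w_K$ can be answered with $O(KL)$ neurons, each answer being returned as one number.

Form records (key, flag, value). These are $(2v,1,\tau(v))$ for each address $v$ and $(2w_i+1,0,0)$ for each query. Sort the $2K$ records by key. Each comparison is one test on integers, and each conditional swap uses $O(1)$ gates.

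Along the sorted list, compute
$$
y_0=0,\qquad y_j=\mathrm{value}_j+(1-\mathrm{flag}_j)\,y_{j-1}.
$$
The nearest table record before query $i$ is the record of $w_i$. Hence $y_j=\tau(w_i)$ at that query's position. Apply the swaps to the $y_j$ in reverse order, using the stored comparison bits. Each answer returns to the original position of its query, and the total size is $O(KL)$.

**Part (ii): simulation.** Use the prefix and blocks of A.1, with the value of $\lambda$ chosen there. Put
$$
r=\left\lceil\sqrt{n\beta/L}\,\right\rceil\le n,\qquad s=\lceil n/r\rceil\le 2n/r.
$$
Split each block's list of $n$ states into $r$ chunks of $s$ entries, padding with zeros. Regard each chunk as an integer of $s\beta$ bits. Fetch the chunks from $r$ tables, in batches of $K$ blocks. This costs $O((J+K)rL)$ neurons.

Given the current state $q$, compute $\lfloor q/s\rfloor=\sum_{j=1}^{r-1}[q\ge js]$. Select that chunk, extract its bits, and select entry $q-s\lfloor q/s\rfloor$. This gives the state after the block with $O(r+s\beta)$ neurons.

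We have $rL+s\beta=O(L+\sqrt{n\beta L})$. Also $K\le\sqrt T$, so $J+K=O(T\ell/L)$. The size, including the prefix, is therefore
$$
O\!\left(T\ell\Big(1+\sqrt{n\beta/L}\Big)\right).
$$
Acceptance takes one lookup from part (i). Since $k\le T$, its cost is $O(T^{1/3}\sqrt{n\log n})$, which is within the same bound. Finally, $L\ge\frac14\log T$. ∎

### A.6 Proof of Theorem 3: A Linear Lower Bound

**The automaton.** Let $d=\lfloor\log k\rfloor$ and fix a surjection $\pi:\Sigma\to\mathbb F_2^d$. Accept $s_1\cdots s_T$ exactly when
$$
\sum_{j=1}^{\lfloor T/2\rfloor}\langle\pi(s_{2j-1}),\pi(s_{2j})\rangle=1\quad\text{in }\mathbb F_2.
$$
A DFA stores the running sum and, after an odd number of symbols, the last vector. It has $2(2^d+1)\le2k+2$ states.

Restrict the input to one representative symbol per vector, and fix the last symbol if $T$ is odd. Put $D=d\lfloor T/2\rfloor$. The remaining odd positions encode $u\in\mathbb F_2^D$, the even positions encode $v\in\mathbb F_2^D$, and $\phi=\langle u,v\rangle$.

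**Halving.** Take a simulating network of size $N$. Call a function on $U\times V$ *separable* if it has the form $f(u)+g(v)$. All input coordinates are separable.

Start with $U=V=\mathbb F_2^D$ and treat the neurons in order. If the earlier neurons are separable on $U\times V$, then the next neuron's argument has the form $f(u)+g(v)$. Let $\alpha$ and $\alpha'$ be medians of $f$ on $U$ and of $g$ on $V$.

- If $\alpha+\alpha'>0$, keep the subsets where $f\ge\alpha$ and $g\ge\alpha'$.
- Otherwise, keep the subsets where $f\le\alpha$ and $g\le\alpha'$.

Each side keeps at least half of its elements. The argument is now positive everywhere or nonpositive everywhere, so the neuron is separable.

After the last neuron, apply the same step to the output minus $\frac12$. This yields nonempty sets with $|U|,|V|\ge2^{D-N-1}$ such that $\langle u,v\rangle$ is constant on $U\times V$.

**Counting.** Constancy gives $\langle u-u',v-v'\rangle=0$ for all $u,u'\in U$ and $v,v'\in V$. The spans of $U-U$ and $V-V$ are thus orthogonal, and their dimensions sum to at most $D$. Hence $|U||V|\le2^D$. It follows that $2(D-N-1)\le D$, that is, $N\ge D/2-1$. ∎

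### A.7 Proof of Corollary 3.1: Optimal Size on Long Inputs

If $n\ge2k+2$ and $T\ge n^n$, then $T\ge4k^2$ and $n\log n+\log\log T\le2\log T$. Theorems 1 and 3 give
$$
\tfrac12\lfloor T/2\rfloor\lfloor\log k\rfloor-1\;\le\;N(n,k,T)\;\le\;(\rho+2C)\,T\lceil\log k\rceil .
$$
Both bounds are $\Theta(T\log k)$ with absolute constants. For the second statement, fix $n$ and $k$, divide the bounds of Theorems 1 and 3 by $T$, and let $T\to\infty$. ∎
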